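# Exact Forecasting of Full-Rank Operator Fractional Brownian Motion and Long-Horizon Errors for Seasonal Cointegrated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the linear forecasting problem, from a half-line and from a bounded interval, for operator fractional Brownian motion. The spectral density is assumed to have full rank, and the eigenvalues of the Hurst matrix to have real parts in $(0,1)$. No commutativity is assumed. The innovations and the canonical Volterra kernel are given by matrix hypergeometric equations. Their coefficients are built from two Hermitian matrices, which form the unique solution of an explicit transcendental equation. For real bivariate processes with two distinct Hurst indices we find this solution in closed form. The results give the exact long-horizon errors for noisy sequences with periodically stationary seasonal increments, under the minimality condition and a power-law condition at the seasonal frequencies. For a real cointegrated pair with a dominant zero frequency and an infinite observed past, we compute the limiting gain from observing the second sequence. It vanishes only for zero coherence or for one value of the phase modulo $\pi$.

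**Keywords:** operator fractional Brownian motion, canonical representation, Krein system, periodically stationary increments, fractional cointegration, mean square error

**AMS Subject Classification:** Primary: 60G22, 60G25. Secondary: 60G10, 62M20, 34L40

## 1. Introduction

Long memory models with several components are common in economics, finance and climatology, and the components seldom have the same memory. In a cointegrated system some linear combinations are less persistent than others. Engle and Yoo [10] studied the effect of cointegration on distant forecasts. Christoffersen and Diebold [6] showed that, for integer orders, univariate forecasts are asymptotically as accurate as those from the full system. For fractional orders the spectrum has an additional phase parameter (see Robinson [20], Kechagias and Pipiras [13]).

Luz and Moklyachuk [15] considered noisy sequences with periodically stationary long memory seasonal increments, and cointegrated pairs of such sequences. Their forecasts are expressed through the inverse of an infinite matrix, or through a canonical factorization of a matrix spectral density that is taken as given. They assume a common fractional order, an infinite past, and a cointegrating residual uncorrelated with the signal. We show that at long horizons these three assumptions can be removed. The problem then reduces to forecasting an operator fractional Brownian motion, one for each seasonal frequency.

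For scalar fractional Brownian motion the solution is classical. The one-sided moving average is given by Mandelbrot and Van Ness [16], and the representation on a bounded interval by Molchan and Golosov [17] (see also Norros, Valkeila and Virtamo [18]). Predictors are given by Gripenberg and Norros [11] and Nuzman and Poor [19].

Less is known in the vector case. The time-domain representations of Didier and Pipiras [8] and Amblard et al. [1] are in general two-sided, so they do not yield forecasts. Kechagias and Pipiras [13] construct one-sided sequences with an arbitrary phase, which is different from finding the innovations of a given process. Bibinger, Yu and Zhang [3] forecast time-reversible multivariate fractional Brownian motion from finitely many observations, and find that unequal Hurst indices produce a gain. Inoue, Kasahara and Pourahmadi [12] treat finite prediction for a common fractional order and identify non-commutativity as the obstacle for unequal orders. We know of no earlier solution of the forecasting problem for general operator fractional Brownian motion.

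This article gives such a solution for full-rank spectral densities and Hurst eigenvalues with real parts in $(0,1)$. The main results are Theorems 3.1 and 3.2, which extend the Molchan–Golosov representation to this class. In general dimension the coefficients are the unique solution of a matrix equation. For real bivariate processes with two distinct Hurst indices, Theorem 3.3 expresses them through gamma functions.

Several ideas are borrowed. We use Krein's continuous analogues of orthogonal polynomials [14] (see Denisov [7]). In the scalar case they lead to the homogeneous spaces of de Branges [5] and to the spectral theory of fractional Brownian motion of Dzhaparidze and van Zanten [9]. Removing a matrix jump by a matrix power is standard in factorization theory (see, for example, [2]). Theorem 3.1 is similar in spirit to Boalch's theorem [4] on the bijectivity of a monodromy map.

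The plan is as follows. Section 2 gives the canonical moving average and the forecast from a half-line. Section 3 treats a bounded interval. Section 4 transfers the results to seasonal sequences observed with noise and to cointegrated sequences.

## 2. Processes with operator self-similar stationary increments

### 2.1. Definition and spectral representation

Let $D$ be a $T\times T$ matrix whose eigenvalues satisfy $|\operatorname{Re}d|<\gamma<1/2$. Let $G_+$ and $G_-$ be positive definite Hermitian matrices. These assumptions hold throughout. Put
$$f(\lambda)=|\lambda|^{-D}G_\pm|\lambda|^{-D^*},\qquad \pm\lambda>0.\tag{2.1}$$

**Definition 2.1.** The process with parameters $(D,G_+,G_-)$ is
$$X(t)=\int_{\mathbb R}e_t(\lambda)\,dZ(\lambda),\qquad e_t(\lambda)=\frac{e^{it\lambda}-1}{i\lambda},$$
where $Z$ has centered orthogonal increments and $\mathsf E\,dZ\,dZ^*=f\,d\lambda/2\pi$.

If $D$ is real and $G_-=\overline{G_+}$, we take $X$ real. By [8, Theorem 3.1], every operator fractional Brownian motion with Hurst matrix $D+I/2$ has this form with nonnegative definite $G_\pm$. *Full rank* means that these matrices are definite. We use only second moments. In the real Gaussian case the linear forecasts are conditional expectations.

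Let $L_2(f)$ be the space of row functions with inner product $\langle h,g\rangle=\frac1{2\pi}\int hfg^*d\lambda$. The map $h\mapsto\int h\,dZ$ is isometric, and $h$ is called the spectral characteristic of its image. Write $\hat\varphi(\lambda)=\int\varphi(t)e^{it\lambda}dt$.

Let $\mathcal I$ be a closed half-line or a nondegenerate compact interval. Denote by $\mathcal H_{\mathcal I}$ the closure in $L_2(f)$ of the functions $\hat\varphi$, where $\varphi$ is smooth with compact support in the interior of $\mathcal I$. Denote by $H^p_+$ and $H^p_-$ the Hardy spaces of the upper and lower half-planes.

### 2.2. Moving average representation

For an invertible $C$ and a Hermitian $\Omega$, the function
$$\psi(\lambda)=(i\lambda)^{-D}C\,(i\lambda)^{i\Omega}\tag{2.2}$$
is analytic in the lower half-plane, with principal branches. On the real line, $\psi\psi^*=f$ is equivalent to
$$Ce^{\mp\pi\Omega}C^*=S_\pm,\qquad S_\pm:=e^{\pm i\pi D/2}G_\pm e^{\mp i\pi D^*/2}.\tag{2.3}$$
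These equations have a solution, because two positive definite matrices can be diagonalized by one congruence. The eigenvalues $\omega$ of $\Omega$ are determined by the data, since the numbers $e^{2\pi\omega}$ are the eigenvalues of $S_-S_+^{-1}$.

In the same way $f=\tilde\psi\tilde\psi^*$, with $\tilde\psi$ analytic in the upper half-plane, where
$$\tilde\psi(\lambda)=(-i\lambda)^{-D}\tilde C(-i\lambda)^{-i\tilde\Omega},\qquad 
\tilde Ce^{\mp\pi\tilde\Omega}\tilde C^*=e^{\mp i\pi D/2}G_\pm e^{\pm i\pi D^*/2}.\tag{2.4}$$
In their half-planes, $\psi^{\pm1}$ and $\tilde\psi^{\pm1}$ are $O(|\lambda|^{\gamma}+|\lambda|^{-\gamma})$.

**Lemma 2.1.** *A function $h\in L_2(f)$ belongs to $\mathcal H_{\mathcal I}$ if and only if its inverse Fourier transform, as a distribution, is supported in $\mathcal I$. Moreover,*
$$\mathcal H_{(-\infty,t]}=\{h:e^{-it\lambda}h\psi\in H^2_-\},\qquad \mathcal H_{[0,\infty)}=\{h:h\tilde\psi\in H^2_+\}.$$

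*Proof.* The function $\|f^{-1}\|(1+|\lambda|)^{-2}$ is integrable. Hence $h\mapsto h/(1+|\lambda|)$ is bounded from $L_2(f)$ to $L_1$, and the support condition is necessary.

Suppose the support lies in $(-\infty,0]$. Then $h/(1+i\lambda)\in H^1_-$, while $\psi/(1+i\lambda)\in H^2_-$. So $h\psi$ is a square integrable function of the Smirnov class, and $h\psi\in H^2_-$.

Now let $g\in H^2_-$ be orthogonal to $\mathcal H_{(-\infty,0]}\psi$. The inverse transform of $g\psi^*$ vanishes on $(-\infty,0)$, so $g\psi^*/(1-i\lambda)\in H^1_+$. Since $(\psi^*)^{-1}/(1-i\lambda)\in H^2_+$, the same argument gives $g\in H^2_+$. Hence $g=0$. Translation and reflection now give all the assertions about half-lines.

Let $\mathcal I$ be bounded. The maps $h\mapsto c^{1/2}e^{i\tau\lambda}h(c\lambda)c^{-D}$ are unitary in $L_2(f)$ and tend strongly to the identity as $c\to1$, $\tau\to0$. They allow us to move the support into the interior of $\mathcal I$. Mollification completes the approximation. $\Box$

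In particular, $\mathcal H_{\mathcal I}$ corresponds to the closed span of the increments of $X$ over $\mathcal I$.

Let $E_\omega$ be the spectral projections of $\Omega$. Define $k_0(t)=0$ for $t\le0$ and
$$k_0(t)=\sum_\omega t^{D-i\omega I}\,\Gamma(I+D-i\omega I)^{-1}CE_\omega,\qquad t>0.\tag{2.5}$$
For $\operatorname{Im}\lambda<0$ we have $\int k_0(t)e^{-it\lambda}dt=\psi(\lambda)/(i\lambda)$. Therefore $e_t\psi$ is the Fourier transform of $s\mapsto k_0(t-s)-k_0(-s)$. Define $W_0$ by $\int c\,dW_0=\int\hat c\,\psi^{-1}dZ$ for $c\in L_2(\mathbb R)$. With Lemma 2.1 we have proved the following statement.

**Theorem 2.1.** *The process of Definition 2.1 has the representation*
$$X(t)=\int_{\mathbb R}\big(k_0(t-s)-k_0(-s)\big)\,dW_0(s),$$
*where $W_0$ has orthonormal increments. The increments of $X$ and $W_0$ over each half-line $(-\infty,t]$ span the same space. The optimal linear forecast of $X(t)$, $t>0$, from $(-\infty,0]$ is the part of the integral over $s<0$. Its error covariance is $\int_0^tk_0k_0^*\,ds$.*

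## 3. Hilbert space projection method of forecasting from a bounded interval

We first construct a family of densities for which the projection onto $\mathcal H_{[0,L]}$ is explicit. We then prove that this family contains every density (2.1), and finally compute the projection of $X(t)$.

### 3.1. A matrix hypergeometric system

Let $V$ be positive definite and $\Omega$ Hermitian. Define
$$A=VDV^{-1},\qquad \alpha=A-i\Omega,\qquad\tilde\Omega=\Omega+i(A-A^*),\qquad 
M=\begin{pmatrix}-i\Omega&-\alpha\\-\alpha^*&i\tilde\Omega\end{pmatrix}.\tag{3.1}$$
Put also $\Pi=\operatorname{diag}(I,0)$, $J=\operatorname{diag}(I,-I)$ and $\Lambda=\operatorname{diag}(i\Omega,-i\tilde\Omega)$. Direct multiplication gives
$$M\binom VV=-\binom VVD,\qquad (I,-I)M=A^*(I,-I).\tag{3.2}$$
So the eigenvalues of $M$ are those of $-D$ and $D^*$. Consequently the linear equations
$$y_0=\binom VV,\qquad jy_j-My_j-y_jD=\Pi y_{j-1},\quad j\ge1,\tag{3.3}$$
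have unique solutions, and $\|y_j\|\le c\|y_{j-1}\|/j$. Define the entire function $y$ and the matrix $Y$ by
$$y(x)=\binom{p(x)}{q(x)}=\sum_{j\ge0}y_jx^j,\qquad Y(s,\lambda)=\binom{P(s,\lambda)}{Q(s,\lambda)}=s^{\Lambda}y(is\lambda)s^{-D}.\tag{3.4}$$
For $T=1$, $p$ is the Kummer function $V\,{}_1F_1(1-d-i\omega;1-2d;x)$.

By (3.2) and (3.3), $Y$ solves the Krein system
$$\partial_sY=(i\lambda\Pi+\mathcal A(s))Y,\qquad \mathcal A(s)=s^{-1}s^\Lambda(M+\Lambda)s^{-\Lambda}.\tag{3.5}$$
The matrix $\mathcal A$ is Hermitian and has zero diagonal blocks. If $Y_1(s)$ solves (3.5) with parameter $\lambda$, then $c^{-\Lambda}Y_1(cs)$ solves it with parameter $c\lambda$. For $Y$ itself,
$$Y(s,c\lambda)=c^{-\Lambda}Y(cs,\lambda)c^D,\qquad c>0.\tag{3.6}$$

Solutions $Y_1,Y_2$ with parameters $\mu,\lambda$ satisfy
$$\partial_s(Y_1^*JY_2)=i(\lambda-\bar\mu)Y_1^*\Pi Y_2.\tag{3.7}$$
Since $y_0^*Jy_0=0$, we have $Y(s,\mu)^*JY(s,\lambda)=O(s^{1-2\gamma})$ as $s\to0$. Integration gives
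$$\mathcal K_L(\mu,\lambda):=\int_0^LP(s,\mu)^*P(s,\lambda)\,ds=\frac{Y(L,\mu)^*JY(L,\lambda)}{i(\lambda-\bar\mu)}.\tag{3.8}$$

Let $\mathbb C_\pm$ denote the closed upper and lower half-planes with the origin removed.

**Lemma 3.1.** *(a) As $s\to\infty$, locally uniformly in $\lambda$,*
$$Y=O(1),\quad Q\to\tilde\psi^{-1}\ \text{ on }\mathbb C_+;\qquad e^{-is\lambda}Y=O(1),\quad e^{-is\lambda}P\to\psi^{-1}\ \text{ on }\mathbb C_-.$$
*Here $\psi,\tilde\psi$ have the forms (2.2), (2.4), with $\Omega,\tilde\Omega$ from (3.1) and*
$$C^{-1}=\lim_{s\to\infty}e^{-s}s^{i\Omega}p(s)s^{-D}.\tag{3.9}$$
*The function $f=\psi\psi^*=\tilde\psi\tilde\psi^*$ has the form (2.1), with*
$$G_\pm^{-1}=\lim_{s\to\infty}s^{-D^*}p(\pm is)^*p(\pm is)s^{-D}.\tag{3.10}$$
*The matrices $G_\pm=G_\pm(D,V,\Omega)$ depend continuously on their arguments.*

*(b) System (3.5) has $2T\times T$ solutions $\Phi_\pm$, continuous in $\lambda\in\mathbb C_\pm$ and analytic inside, such that*
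$$e^{-is\lambda}\Phi_+=\binom I0+O(|s\lambda|^{-1}),\qquad \Phi_-=\binom0I+O(|s\lambda|^{-1})\qquad\text{for }|s\lambda|\ge1,$$
*and $\Phi_\pm=O(|s\lambda|^{-\gamma})$ for $|s\lambda|\le1$. For real $\lambda\ne0$,*
$$fY^*=\psi\Phi_+^*+\tilde\psi\Phi_-^*.\tag{3.11}$$

*Proof.* For large $s$ substitute $Y=(I+U)\mathcal Z$ with $U=-J\mathcal A/(i\lambda)$. Since $i\lambda[\Pi,U]=-\mathcal A$, we obtain
$$\mathcal Z'=(i\lambda\Pi+R)\mathcal Z,\qquad R=(I+U)^{-1}(\mathcal AU-U')=O(s^{-2}).$$
The bound is locally uniform in $\lambda\neq0$ and in $(D,V,\Omega)$.

On $\mathbb C_+$ the matrices $e^{is\lambda\Pi}$, $s\ge0$, are contractions. By Gronwall's inequality $\mathcal Z$ is bounded, so its lower block has derivative $O(s^{-2})$. Thus $Q$ has a limit $Q_\infty(\lambda)$. On $\mathbb C_-$ the same argument applies to $e^{-is\lambda}\mathcal Z$, and $e^{-is\lambda}P$ has a limit $P_\infty(\lambda)$. Both limits are continuous, and analytic inside the half-planes. This reasoning applies to any solution that is entire in $\lambda$.

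The Volterra equations
$$z_+(s)=\binom I0-\int_s^\infty e^{i\lambda(u-s)(I-\Pi)}Rz_+\,du,\qquad 
z_-(s)=\binom 0I-\int_s^\infty e^{-i\lambda(u-s)\Pi}Rz_-\,du$$
are solved by iteration on $\mathbb C_+$ and $\mathbb C_-$ respectively. Put $\Phi_+=e^{is\lambda}(I+U)z_+$ and $\Phi_-=(I+U)z_-$. The backward propagators of the equations for $z_\pm$ are bounded, so these solutions are determined by their limits. Hence
$$\Phi_+(s,c\lambda)=c^{-\Lambda}\Phi_+(cs,\lambda)c^{i\Omega},\qquad\Phi_-(s,c\lambda)=c^{-\Lambda}\Phi_-(cs,\lambda)c^{-i\tilde\Omega}.\tag{3.12}$$

The outer factors in (3.12) are unitary, so it suffices to prove the bounds in (b) for $|\lambda|=1$. For large $s$ they follow from the Volterra equations. For small $s$, note that $s^{-\Lambda}\Phi_\pm$ solves $z'=(i\lambda\Pi+M/s)z$. Apply Gronwall's inequality in an inner product for which $|\operatorname{Re}(Mv,v)|\le\gamma(v,v)$.

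For real $\lambda\ne0$, comparison at infinity gives $Y=\Phi_+P_\infty+\Phi_-Q_\infty$. The matrix $Y$ has rank $T$, and $P_\infty^*P_\infty=Q_\infty^*Q_\infty$ by (3.8). So both limits are invertible. By (3.6),
$$P_\infty(c\lambda)=c^{-i\Omega}P_\infty(\lambda)c^D,\qquad Q_\infty(c\lambda)=c^{i\tilde\Omega}Q_\infty(\lambda)c^D.$$
Analytic continuation from the imaginary axis gives $P_\infty(\lambda)=(i\lambda)^{-i\Omega}P_\infty(-i)(i\lambda)^D$, and similarly for $Q_\infty$. The remaining assertions follow with $\psi=P_\infty^{-1}$ and $\tilde\psi=Q_\infty^{-1}$. $\Box$

### 3.2. The subspaces generated by the observations

**Lemma 3.2.** *Let $f$ be the density of Lemma 3.1. For every $L>0$ the map*
$$(\mathcal Uc)(\lambda)=\int_0^Lc(s)P(s,\lambda)\,ds$$
*is unitary from the row functions in $L_2(0,L)$ onto $\mathcal H_{[0,L]}$, and $\mathcal K_L$ is the reproducing kernel of this space.*

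*Proof.* By (3.6) and Lemma 3.1(a), the function $Y(L,\lambda)\tilde\psi(\lambda)$ is bounded on $\mathbb C_+$ for $|\lambda|\ge1$. The same holds for $e^{-iL\lambda}Y(L,\lambda)\psi(\lambda)$ on $\mathbb C_-$.

Fix $\mu$ with $\operatorname{Im}\mu>0$. By (3.8), the functions $\mathcal K_L(\mu,\cdot)\tilde\psi$ and $e^{-iL\lambda}\mathcal K_L(\mu,\cdot)\psi$ are $O(|\lambda|^{-1})$ at infinity and $O(|\lambda|^{-\gamma})$ at zero in their half-planes. They therefore belong to $H^2_+$ and $H^2_-$ respectively. By Lemma 2.1, the rows of $\mathcal K_L(\mu,\cdot)$ lie in $\mathcal H_{[0,L]}$.

Let $h=\hat\varphi$ with $\varphi\in C_c^\infty(0,L)$. From (3.8) and (3.11),
$$\frac1{2\pi}\int hf\,\mathcal K_L(\mu,\lambda)^*d\lambda=-\frac1{2\pi i}\int\frac{h\psi\,\Phi_+(L,\bar\lambda)^*+h\tilde\psi\,\Phi_-(L,\bar\lambda)^*}{\lambda-\mu}\,d\lambda\;JY(L,\mu).$$
The first term of the numerator is analytic in the lower half-plane and the second in the upper one. Both decrease rapidly at infinity and are $O(|\lambda|^{-2\gamma})$ at zero. By Cauchy's formula the right side equals
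$$-h(\mu)\tilde\psi(\mu)\,\Phi_-(L,\bar\mu)^*JY(L,\mu).$$
By (3.7), $\Phi_-(s,\bar\mu)^*JY(s,\mu)$ does not depend on $s$. Its limit at infinity is $-\tilde\psi(\mu)^{-1}$. The right side is therefore $h(\mu)$.

Evaluation at $\mu$ is continuous on $\mathcal H_{[0,\infty)}$ by Lemma 2.1. So the reproducing property holds on all of $\mathcal H_{[0,L]}$.

Consider the functions $\mathbf 1_{(0,l)}\,vP(\cdot,\mu)^*$, where $l\le L$, $\operatorname{Im}\mu>0$ and $v$ is a row vector. Their images under $\mathcal U$ are $v\mathcal K_l(\mu,\cdot)$. The inner product of two such functions is $v\mathcal K_{l\wedge l'}(\mu,\mu')v'^*$. By the reproducing property, their images have the same inner product.

The images span a dense subspace of $\mathcal H_{[0,L]}$. The functions themselves span a dense subspace of $L_2(0,L)$. Indeed, if $c$ is orthogonal to all of them, then $c(s)P(s,i/n)=0$ for almost all $s$ and all $n$, and $P(s,0)$ is invertible. Hence $\mathcal U$ extends to a unitary map. By continuity of evaluation, the extension is given by the stated integral. $\Box$

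### 3.3. Determination of the coefficients from the spectral density

We now show that, for fixed $D$, the map $(V,\Omega)\mapsto(G_+,G_-)$ is a bijection.

*Injectivity.* By Lemma 3.2 the density determines $\mathcal K_L$ for all $L$. Its derivative at $L=1$ is $p(i\mu)^*p(i\lambda)$. Letting $\mu\to0$, we recover $V$ and the function $p$.

Let $p_1,q_1$ be the blocks of $y_1$, and put $r=p_1-q_1$. By (3.2) and (3.3),
$$r-A^*r-rD=V,\qquad \alpha r=p_1+Ap_1-p_1D-V.$$
The first equation has the unique solution $r=\big(\int_0^1s^{-A^*}s^{-A}ds\big)V$, which is invertible. The second equation then determines $\alpha$, and hence $\Omega$.

*Compactness.* Suppose that $D_n\to D$ and that the matrices $G_\pm(D_n,V_n,\Omega_n)$ have positive definite limits. By (2.3) and (2.4), the eigenvalues of $\Omega_n$ and $\tilde\Omega_n$ are bounded. In the Hilbert–Schmidt norm, (3.1) gives
$$\|A_n\|^2=\operatorname{Re}\operatorname{Tr}D_n^2+\tfrac12\|\Omega_n-\tilde\Omega_n\|^2 .$$
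So $(A_n,\Omega_n)$ converges along a subsequence, and the limit of $A_n$ has the same eigenvalues as $D$.

The solution $Y$ for $(D,V,\Omega)$ is the solution for $(A,I,\Omega)$ multiplied by $V$ on the right. Therefore
$$V_n\,G_+(D_n,V_n,\Omega_n)\,V_n=G_+(A_n,I,\Omega_n).$$
By Lemma 3.1 the right side has a positive definite limit along the subsequence. Hence $V_n$ and $V_n^{-1}$ are bounded along it, and a further subsequence of $(V_n,\Omega_n)$ converges to an admissible pair.

*Surjectivity.* The pairs $(V,\Omega)$ and the pairs $(G_+,G_-)$ form open convex sets in real spaces of dimension $2T^2$. Our map is continuous and injective, so its image is open by Brouwer's theorem on invariance of domain. The image is relatively closed by the compactness argument. Hence the map is onto. Compactness and uniqueness also give continuity of the inverse, jointly with $D$.

If $D$ is real, replacing $(V,\Omega)$ by $(\overline V,-\overline\Omega)$ conjugates $M$, $\Lambda$ and all $y_j$. It therefore replaces $G_\pm$ by $\overline{G_\mp}$. Together with uniqueness, this completes the proof of the following theorem.

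**Theorem 3.1.** *Let the eigenvalues of $D$ have real parts in $(-1/2,1/2)$, and let $G_\pm$ be positive definite. Then equations (3.10) have exactly one solution $(V,\Omega)$ with $V$ positive definite and $\Omega$ Hermitian. It depends continuously on $(D,G_+,G_-)$. For a real process, $V$ and $i\Omega$ are real.*

### 3.4. Canonical representation and the optimal forecast

Take any density (2.1) and the pair $(V,\Omega)$ from Theorem 3.1. Define
$$W(t)=\int_{\mathbb R}\Big(\int_0^tP(s,\lambda)\,ds\Big)dZ(\lambda).\tag{3.13}$$
By Lemma 3.2, $W$ has orthonormal increments and spans the same space as $X$ on every interval $[0,L]$. It remains to compute $\mathcal U^{-1}e_t$.

For $\operatorname{Im}\lambda<0$ put $F(s,\lambda)=(i\lambda)^{-1}\psi(\lambda)\Phi_+(s,\bar\lambda)^*$. By Lemma 3.1(b), locally uniformly in $s>0$,
$$e^{is\lambda}F(s,\lambda)=\big(\psi(\lambda)/(i\lambda),\,0\big)+O(|\lambda|^{\gamma-2}),\qquad |\lambda|\to\infty .$$
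Hence $F(s,\lambda)=\int\mathbf K(t,s)e^{-it\lambda}dt$ for a $T\times2T$ function $\mathbf K$ that vanishes for $t<s$ and is continuous for $t>s$. Inverting the remainder along the line $\operatorname{Im}\lambda=-1/(t-s)$ gives
$$\mathbf K(t,s)=(k_0(t-s),0)+O((t-s)^{1-\gamma}),\qquad t-s\downarrow0.\tag{3.14}$$
Let $K$ be the left block of $\mathbf K$.

For $\varphi\in C_c^\infty(0,\infty)$, Lemma 3.2 and Fubini's theorem give
$$(\mathcal U^{-1}\hat\varphi)(s)=\frac1{2\pi}\int\hat\varphi(\lambda)f(\lambda)P(s,\lambda)^*d\lambda .$$
Insert (3.11). The term with $\tilde\psi$ vanishes by Cauchy's theorem in the upper half-plane. In the other term, move the contour to $\operatorname{Im}\lambda=-1$ and apply Laplace inversion. The result is $-\int\varphi'(t)K(t,s)\,dt$.

Now let $\varphi$ run through mollifications of the indicator of $(\varepsilon,t)$, with $\varepsilon\to0$. Then $\hat\varphi\to e_t$ in $L_2(f)$, and the last integral tends to $K(t,s)$ for $s\neq t$. Thus
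$$e_t(\lambda)I=\int_0^tK(t,s)P(s,\lambda)\,ds.\tag{3.15}$$

By (3.5), $\partial_sF=F(-i\lambda\Pi+\mathcal A)$. So, in the sense of distributions,
$$\partial_s\mathbf K+\partial_t\mathbf K\,\Pi=\mathbf K\mathcal A.$$
By (3.12), $\mathbf K(ct,cs)=c^D\mathbf K(t,s)c^{-\Lambda}$. We may therefore write $\mathbf K(t,s)=t^D(k(z),l(z))s^{-\Lambda}$ with $z=1-s/t$. The partial differential equation becomes
$$zk'=Dk+\frac{l\alpha^*-ik\Omega}{1-z},\qquad l'=\frac{k\alpha+il\tilde\Omega}{1-z},\qquad 0<z<1.\tag{3.16}$$
From (3.14),
$$k(z)=k_0(z)+O(z^{1/2}),\qquad l(z)=O(z^{1/2}),\qquad z\downarrow0.\tag{3.17}$$

The exponents of (3.16) at $z=0$ are $0$ and the numbers $d-i\omega$, where $d$ and $\omega$ are eigenvalues of $D$ and $\Omega$. Their real parts are less than $\gamma$. So no nonzero solution is $O(z^{1/2})$, and (3.17) determines the solution. We have proved the main theorem.

**Theorem 3.2.** *Let $X$ be the process of Definition 2.1, with $G_\pm$ positive definite and the eigenvalues of $D$ in $|\operatorname{Re}d|<1/2$. Let $(V,\Omega)$ be given by Theorem 3.1, $C$ by (3.9), $k_0$ by (2.5), and $k$ by (3.16)–(3.17). Then*
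$$X(t)=\int_0^tK(t,s)\,dW(s),\qquad K(t,s)=t^Dk(1-s/t)\,s^{-i\Omega}.$$
*The process $W$ of (3.13) has orthonormal increments and spans the same space as $X$ on each $[0,L]$. For real Gaussian $X$ it is a standard Wiener process with the same filtration as $X$.*

*The optimal linear forecast of $X(t)$ from observations on $[0,L]$, $L<t$, has spectral characteristic and error covariance*
$$h(\lambda)=t^D\int_0^Lk(1-s/t)\,p(is\lambda)\,s^{-D}ds,\qquad 
\Delta=t\cdot t^D\Big(\int_0^{1-L/t}k(z)k(z)^*dz\Big)t^{D^*}.$$

**Remark 3.1.** System (3.16) is Fuchsian, with singular points $0,1,\infty$. Its Frobenius series at zero therefore converge for all $0<z<1$. For a real scalar process with $d>0$, $K$ is the Molchan–Golosov kernel
$$\frac{C}{\Gamma(d)}\,s^{-d}\int_s^tu^d(u-s)^{d-1}du .$$

**Remark 3.2.** Put $\lambda=0$ in (3.15). We see that adding a drift $t\theta$ to $X$ adds $s^{i\Omega}Vs^{-D}\theta\,ds$ to $dW$. In the real Gaussian case, the Fisher information about $\theta$ on $[0,L]$ is therefore $\int_0^Ls^{-D^*}V^2s^{-D}ds$.

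### 3.5. Real bivariate processes

Let $T=2$ and $D=\operatorname{diag}(d_1,d_2)$ with real $d_1\ne d_2$. Let
$$G_+=\overline{G_-}=\begin{pmatrix}\sigma_1^2&\sigma_1\sigma_2\rho e^{i\vartheta}\\ \sigma_1\sigma_2\rho e^{-i\vartheta}&\sigma_2^2\end{pmatrix},\qquad \sigma_1,\sigma_2>0,\quad 0\le\rho<1.\tag{3.18}$$
Here $\rho$ is the coherence and $\vartheta$ is the phase. Put $d_\pm=d_1\pm d_2$ and $\omega_\pm=\omega\pm\tilde\omega$, where
$$\sinh\pi\omega=\frac{\rho\sin(\vartheta+\pi d_-/2)}{\sqrt{1-\rho^2}},\qquad
\sinh\pi\tilde\omega=\frac{\rho\sin(\vartheta-\pi d_-/2)}{\sqrt{1-\rho^2}}.\tag{3.19}$$
Let $\mathsf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $\mathbf e_a$ be the coordinate vectors.

**Theorem 3.3.** *For these parameters the solution of (3.10) is given by $i\Omega=\omega\mathsf j$ and*
$$(V^2)_{11}=\frac1{\pi\sigma_1^2(1-\rho^2)\Gamma(\frac12-d_1)^2}\prod_\pm\frac{\big|\Gamma\big(1-\frac{d_\pm+i\omega_\pm}2\big)\,\Gamma\big(\frac12-\frac{d_\pm+i\omega_\mp}2\big)\big|^2}{\Gamma(1-d_\pm)^2},$$
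$$(V^2)_{12}=-\frac{\kappa}{\sqrt{1+\kappa^2}}\sqrt{(V^2)_{11}(V^2)_{22}},\qquad\kappa=\frac{\omega_-}{d_-}.$$
*The entry $(V^2)_{22}$ is obtained from $(V^2)_{11}$ by exchanging $(d_1,\sigma_1)$ and $(d_2,\sigma_2)$.*

*Proof. Step 1: the matrix $\Omega$ and the off-diagonal entry.* By Theorem 3.1, $i\Omega=\omega\mathsf j$ and $i\tilde\Omega=\tilde\omega\mathsf j$ for some real $\omega,\tilde\omega$. The matrices $P(s,-i)$ and $Q(s,i)$ are real, and they are invertible by (3.8). Their determinants are positive for small $s$. Hence $C$ and $\tilde C$ are real with positive determinants.

Equation (2.3) reads
$$S_+=\cosh(\pi\omega)\,CC^\top+i\sinh(\pi\omega)\det C\cdot\mathsf j .$$
It gives $\det C=\sigma_1\sigma_2\sqrt{1-\rho^2}$ and the first formula in (3.19). Equation (2.4) gives the second.

By (3.1), $A-A^\top=\omega_-\mathsf j$. Multiplying by $V$ on both sides gives $(V^2)_{12}=-\kappa\det V$. This is equivalent to the stated formula for $(V^2)_{12}$.

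*Step 2: determinants of pairs of solutions.* By continuity we may assume that $d_1d_2\ne0$ and $2d_\pm\notin\mathbb Z$. Identify $\mathbb R^2$ with $\mathbb C$, so that $\mathsf j$ acts as $-i$. Then $\alpha$ acts as $w\mapsto a_+w+a_-\bar w$. The trace and determinant of $A$ show that
$$4|a_\pm|^2=d_\pm^2+\omega_\pm^2.$$

Take a real column solution of (3.5) with $\lambda=-i$ and multiply it by $e^{-s/2}s^{-\Lambda}$. With $\partial=s\,d/ds$, its blocks satisfy
$$\partial\mathsf p=(\tfrac s2+i\omega)\mathsf p-a_+\mathsf q-a_-\bar{\mathsf q},\qquad
\partial\mathsf q=-(\tfrac s2+i\tilde\omega)\mathsf q-\bar a_+\mathsf p-a_-\bar{\mathsf p}.$$
Given a second solution $(\mathsf p^\circ,\mathsf q^\circ)$, write $[\mathsf p,\mathsf q]=\mathsf p\mathsf q^\circ-\mathsf p^\circ\mathsf q$, and similarly for other pairs. Put
$$u_\pm=[\mathsf p,\bar{\mathsf p}]\pm[\mathsf q,\bar{\mathsf q}],\qquad v_+=[\mathsf p,\bar{\mathsf q}],\qquad v_-=[\mathsf p,\mathsf q].$$
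The functions $u_\pm$ are purely imaginary, and $\det(\mathsf p,\mathsf p^\circ)=\frac i4(u_++u_-)$. Differentiation gives
$$\partial u_\pm=su_\mp+2(a_\pm\bar v_\pm-\bar a_\pm v_\pm),\qquad\partial v_\pm=i\omega_\pm v_\pm-a_\pm u_\pm.$$

Suppose each solution is a real power of $s$ times an entire function. Eliminating $v_\pm$, we find that the coefficients $u_\pm[x]$ of $s^x$ satisfy
$$\frac{x(x^2-d_\pm^2)}{x^2+\omega_\pm^2}\,u_\pm[x]=u_\mp[x-1].$$
Suppose further that the two exponents add up to $-d_\pm$. Then $u_\mp[-d_\pm]=0$, and the coefficients alternate between $u_+$ and $u_-$. Writing $\det(\mathsf p,\mathsf p^\circ)=\sum_{j\ge0}c_js^{j-d_\pm}$, we obtain $c_j\Gamma(1+j-d_\pm)\to c_0\mathcal P_\pm$, where
$$\mathcal P_\pm=\Gamma(1-d_\pm)\prod_{j=2,4,\dots}\frac{(j-d_\pm)^2+\omega_\pm^2}{j(j-2d_\pm)}\prod_{j=1,3,\dots}\frac{(j-d_\pm)^2+\omega_\mp^2}{(j-2d_1)(j\mp2d_2)}.$$
By Euler's product for the gamma function,
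$$\mathcal P_\pm=\frac{\Gamma(1-d_\pm)^2\,\Gamma(\frac12-d_1)\,\Gamma(\frac12\mp d_2)}{\big|\Gamma\big(1-\frac{d_\pm+i\omega_\pm}2\big)\,\Gamma\big(\frac12-\frac{d_\pm+i\omega_\mp}2\big)\big|^2}.$$
Consequently $e^{-s}\det(\mathsf p,\mathsf p^\circ)\to c_0\mathcal P_\pm$ as $s\to\infty$. Since $\det s^{i\Omega}=1$, this limit is the determinant of the limits $P_\infty(-i)$ of the two solutions. For the two columns of $Y$ we get
$$\mathcal P_+\det V=1/\det C.\tag{3.20}$$

*Step 3: a second pair.* By (3.2), $M$ has an eigenvector with eigenvalue $d_2$ whose blocks satisfy
$$p_0^\circ-q_0^\circ=V^{-1}\mathbf e_2,\qquad(A+d_2I)p^\circ_0=\alpha V^{-1}\mathbf e_2.$$
As in (3.3)–(3.4), it generates a solution $Y^\circ=s^\Lambda y^\circ(is\lambda)s^{d_2}$ with $y^\circ$ entire. Pair this solution with the first column of $Y$. The exponents add up to $-d_-$.

Multiplying the equation for $p_0^\circ$ by $\mathbf e_2^\top V^{-1}$ gives $\mathbf e_2^\top V^{-1}p_0^\circ=(V^{-2})_{22}/2$. Hence
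$$c_0=\det(V\mathbf e_1,p_0^\circ)=\frac{(V^2)_{11}}{2\det V}.$$

For real $\lambda$, the product $Y^*JY^\circ$ is constant in $s$, and its limit at zero is $\mathbf e_2$. Letting $s\to\infty$ and multiplying by $f$, we get
$$\psi P_\infty^\circ-\tilde\psi Q_\infty^\circ=f\mathbf e_2 .$$
By homogeneity and analyticity, the second entry of this identity has the form
$$b(i\lambda)^{-2d_2}-\tilde b(-i\lambda)^{-2d_2}=\sigma_2^2|\lambda|^{-2d_2}.$$
Taking $\lambda=\pm1$ gives $b=\sigma_2^2/(2\cos\pi d_2)$. Also $b=\mathbf e_2^\top CP^\circ_\infty(-i)$, so the determinant of the two limits is $b/\det C$. Step 2 now yields
$$\mathcal P_-\frac{(V^2)_{11}}{2\det V}=\frac{\sigma_2^2}{2\cos(\pi d_2)\det C}.$$
Multiply this by (3.20) and use $\Gamma(\frac12-d_2)\Gamma(\frac12+d_2)\cos\pi d_2=\pi$. This gives $(V^2)_{11}$. Exchanging the coordinates changes only the signs of $\omega_\pm$, and gives $(V^2)_{22}$. $\Box$

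## 4. Long-horizon forecasting of sequences with periodically stationary increments

### 4.1. Forecasting of vector-valued increment sequences

As in [15], a scalar sequence with periodically stationary increments of period $T$ is cut into blocks to form a $T$-dimensional sequence $\vec\xi(m)$. We allow each component its own increment operator
$$\chi_a(B)=\prod_j(1-B^{s_j})^{r_{aj}},$$
where $B$ is the backward shift and the $r_{aj}$ are nonnegative integers. Put $\chi=\operatorname{diag}(\chi_a)$.

We observe $\vec\zeta(m)=\vec\xi(m)+\vec\eta(m)$ for $-n\le m\le-1$, where $n\le\infty$ and $\vec\eta$ is a stationary noise uncorrelated with $\vec\xi$. The increments $\vec x=\chi(B)\vec\zeta$ are assumed to be centered and stationary, with covariances $\frac1{2\pi}\int_{-\pi}^\pi e^{im\lambda}w(\lambda)\,d\lambda$. The observed increments are $x_a(m)$ for $-n+\deg\chi_a\le m\le-1$.

Let $\mathcal M$ be a finite set of frequencies, distinct modulo $2\pi$. We impose the minimality condition and a power-law condition:
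$$\int_{-\pi}^{\pi}\operatorname{Tr}w^{-1}\,d\lambda<\infty,\qquad
\lim_{\lambda\to\pm0}|\lambda|^{D_\nu}w(\nu+\lambda)|\lambda|^{D_\nu^*}=G_{\nu,\pm}\quad(\nu\in\mathcal M).\tag{4.1}$$
Each triple $(D_\nu,G_{\nu,+},G_{\nu,-})$ is as in Section 2. Let $f_\nu$ and $X_\nu$ be the corresponding density and process.

For a row function $\varphi\in C^1[0,1]$, let $\Delta_\nu(\varphi,L)$ be the error of forecasting $\int_0^1\varphi\,dX_\nu$ from the increments on $[-L,0]$. Integration by parts and Theorem 3.2 give
$$\Delta_\nu(\varphi,L)=\int_0^1\Big\|\varphi(1)K_\nu(L+1,L+s)-\int_s^1\varphi'(t)K_\nu(L+t,L+s)\,dt\Big\|^2ds.\tag{4.2}$$
For $L=\infty$, Theorem 2.1 gives the same formula with $k_{0,\nu}(t-s)$ in place of $K_\nu(L+t,L+s)$.

For compactly supported, piecewise $C^1$ row functions $\varphi_\nu$, define
$$A_N(\varphi)=\sum_{\nu\in\mathcal M}\sum_{m\in\mathbb Z}e^{i(N-m)\nu}\varphi_\nu(m/N)\,N^{-D_\nu-I/2}\,\vec x(m).$$

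**Theorem 4.1.** *Assume (4.1). Let $\varphi_\nu\in C^1[0,1]$, extended by zero. If $N\to\infty$ and $n/N\to L\in(0,\infty]$, then the error of the optimal linear forecast of $A_N(\varphi)$ from the observed increments tends to $\sum_\nu\Delta_\nu(\varphi_\nu,L)$.*

*Proof.* We first show that, for any compactly supported, piecewise $C^1$ functions,
$$\mathsf E|A_N(\varphi)|^2\to\sum_\nu\|\hat\varphi_\nu\|^2_{L_2(f_\nu)}.\tag{4.3}$$
At $\lambda=\nu+u/N$ the spectral characteristic of the $\nu$-th term is $e^{iN\nu}N^{1/2}\hat\varphi_{\nu,N}(u)N^{-D_\nu}$. Here $\hat\varphi_{\nu,N}(u)$ is a Riemann sum converging to $\hat\varphi_\nu(u)$. By summation by parts it is $O((1+|u|)^{-1})$ for $|u|\le\pi N$.

Outside a fixed small neighbourhood of $\nu$, the characteristic is thus uniformly $O(N^{\gamma-1/2})$, which is negligible. The neighbourhoods can be taken disjoint. Inside each of them,
$$N^{-D_\nu}w(\nu+u/N)N^{-D_\nu^*}\to f_\nu(u),$$
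and the left side is $O(|u|^{2\gamma}+|u|^{-2\gamma})$. Dominated convergence gives (4.3).

*Upper bound.* If $g_\nu\in C_c^\infty(-L,0)$, then $A_N(g)$ involves only observed increments for large $N$. Apply (4.3) to $\varphi-g$ and minimize over $g$.

*Lower bound.* By minimality there is a stationary sequence $\vec x^{\,\circ}$ with density $w^{-1}$ and $\mathsf E\,\vec x(m)\vec x^{\,\circ}(m')^*=\delta_{mm'}I$. Its density satisfies (4.1) with exponents $-D_\nu^*$ and limit densities $f_\nu^{-1}$.

Form the corresponding sum $A_N^\circ(g)$ with $g_\nu\in C_c^\infty(\mathbb R\setminus[-L,0])$. For large $N$ it is uncorrelated with the observed increments. Moreover,
$$\mathsf E\,A_N(\varphi)\overline{A_N^\circ(g)}\to\sum_\nu\int\varphi_\nu g_\nu^*\,dt ,$$
because terms with different frequencies are $O(N^{2\gamma-1})$ by summation by parts. By the Cauchy–Schwarz inequality and (4.3), the lower limit of the error is at least
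$$\Big|\sum_\nu\langle\hat\varphi_\nu,\hat g_\nu f_\nu^{-1}\rangle_{L_2(f_\nu)}\Big|^2\Big/\sum_\nu\|\hat g_\nu f_\nu^{-1}\|_{L_2(f_\nu)}^2 .$$
By Lemma 2.1, the functions $\hat g_\nu f_\nu^{-1}$ are dense in the orthogonal complement of $\mathcal H_{[-L,0]}$. The supremum over $g$ is therefore $\sum_\nu\Delta_\nu(\varphi_\nu,L)$. $\Box$

### 4.2. Forecasting of a sequence observed with noise

Fix a component $a$ with $\chi_a\ne1$. Suppose that $\mathcal M$ contains every $\nu$ with $\chi_a(e^{-i\nu})=0$, and that the matrices $D_\nu$ are real and diagonal. For each such root let $R_\nu\ge1$ be its multiplicity, and put
$$c_\nu=\lim_{z\to e^{-i\nu}}\frac{(1-e^{i\nu}z)^{R_\nu}}{\chi_a(z)},\qquad\delta_\nu=R_\nu+(D_\nu)_{aa},\qquad\delta=\max_\nu\delta_\nu>\tfrac12 .$$

Write $1/\chi_a(z)=\sum_jb_jz^j$. Then $\xi_a(N)$ equals $\sum_{m=0}^Nb_{N-m}x_a(m)-\eta_a(N)$ plus a known combination of observed initial values. As in [15], a linear forecast is this known term plus a linear function of the observed increments. Let $\Delta_{N,n}$ be the least mean square error.

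By partial fractions, $b_j=\sum_\nu e^{ij\nu}\pi_\nu(j)$, where the polynomial $\pi_\nu$ has leading term $c_\nu j^{R_\nu-1}/(R_\nu-1)!$. By (4.3), the lower powers and the frequencies with $\delta_\nu<\delta$ contribute variance $o(N^{2\delta-1})$. So does $\eta_a(N)$. Theorem 4.1 applies to the remaining terms. For $L=\infty$, formula (4.2) involves the $(R_\nu-1)$-fold integral of (2.5). We obtain the following result.

**Theorem 4.2.** *Assume (4.1), with real diagonal $D_\nu$, at all roots of $\chi_a$. If $N\to\infty$ and $n/N\to L\in(0,\infty]$, then*
$$N^{1-2\delta}\Delta_{N,n}\to\sum_{\nu:\,\delta_\nu=\delta}|c_\nu|^2\,\Delta_\nu\Big(\frac{(1-t)^{R_\nu-1}}{(R_\nu-1)!}\,\mathbf e_a^\top,\ L\Big).$$
*For $L=\infty$ the limit equals*
$$\frac1{2\delta-1}\sum_{\nu:\,\delta_\nu=\delta}|c_\nu|^2\sum_\omega\frac{\|\mathbf e_a^\top C_\nu E_{\nu,\omega}\|^2}{|\Gamma(\delta+i\omega)|^2},\tag{4.4}$$
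*where $(C_\nu,\Omega_\nu)$ solves (2.3) and $E_{\nu,\omega}$ are the spectral projections of $\Omega_\nu$.*

**Remark 4.1.** A noise with density $g$ adds $\chi g\chi^*$ to $w$. Suppose that $g$ is bounded and that every component has positive total order at $\nu$, counting the root multiplicity plus the fractional order. Then this term does not change the limits in (4.1).

### 4.3. Forecasting of cointegrated sequences

Let the sequences be real, let $n=\infty$, and suppose that $\delta_\nu=\delta$ only for $\nu=0$. We omit the index $\nu=0$. We compare $\Delta_{N,\infty}$ with the error $\Delta_N^{\rm own}$ of the best forecast based on $\zeta_a$ alone.

The scalar density $w_{aa}$ satisfies (4.1), since $1/w_{aa}\le(w^{-1})_{aa}$. Its two limits at zero both equal $G_{aa}:=(G_+)_{aa}$. Thus (4.4) applies to it with $\Omega=0$ and $|C|^2=G_{aa}$. Dividing the two limits gives
$$\frac{\Delta_{N,\infty}}{\Delta_N^{\rm own}}\to\sum_\omega m_\omega\,\mathcal E(\delta,\omega),\qquad m_\omega=\frac{\|\mathbf e_a^\top CE_\omega\|^2\cosh\pi\omega}{G_{aa}},\tag{4.5}$$
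where
$$\mathcal E(\delta,\omega)=\frac{\Gamma(\delta)^2}{|\Gamma(\delta+i\omega)|^2\cosh\pi\omega}=\prod_{j\ge0}\frac{1+\omega^2/(j+\delta)^2}{1+\omega^2/(j+\frac12)^2}.$$

By (2.3), the weights $m_\omega$ sum to one. Since $\delta>1/2$, we have $\mathcal E(\delta,\omega)<1$ for $\omega\ne0$. So the limit equals one exactly when $\mathbf e_a^\top C\sinh(\pi\Omega)=0$. By (2.3), this says that row $a$ of $S_+-S_-=2i\operatorname{Im}S_+$ vanishes. We have proved the following criterion.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, let the sequences be real, let $n=\infty$, and let the zero frequency alone attain the order $\delta$. Write $D=\operatorname{diag}(d_b)$ at that frequency. Then (4.5) holds. The other components give no relative gain at long horizons if and only if*
$$e^{i\pi(d_a-d_b)/2}(G_+)_{ab}\ \text{ is real for every }b .$$

For a cointegrated pair, apply this theorem to $\zeta_1$ and the stationary residual $\zeta_2-\beta\zeta_1$, with $\chi_2=1$. The residual may be correlated with $\zeta_1$. By (2.3), the eigenvalues of $\Omega$ are $\pm\omega$ with $\omega$ given by (3.19). This also holds when $d_1=d_2$.

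**Corollary 4.1.** *Let a real cointegrated pair satisfy the assumptions of Theorem 4.3 with $a=1$. Let the increments of $\zeta_1$ and the residual have memory orders $d_1,d_2$ and matrix (3.18) at zero. Then observing the second sequence multiplies the long-horizon error by*
$$\frac{\Gamma(\delta)^2}{|\Gamma(\delta+i\omega)|^2\cosh\pi\omega},\qquad\text{where}\quad\sinh\pi\omega=\frac{\rho\sin\big(\vartheta+\pi(d_1-d_2)/2\big)}{\sqrt{1-\rho^2}} .$$
*This factor is less than one unless $\rho=0$ or $\vartheta\equiv-\pi(d_1-d_2)/2\pmod\pi$.*

The exceptional cases include three familiar models:

- the uncorrelated residual of [15], where $\rho=0$;
- integer cointegration with a continuous spectral density, where the absence of a gain agrees with [6];
- one-sided fractional filters $(1-B)^{-d_b}$ applied to correlated white noises.

For an example with a gain, take $\delta=1$, $d_1=0$, $d_2=0.4$, $\vartheta=0$ and $\rho=0.9$. The factor is $\tanh(\pi\omega)/(\pi\omega)\approx0.75$. A residual of bounded variance thus removes about a quarter of an error that grows linearly with the horizon.

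## 5. Conclusions

We have found the innovations, the canonical kernels, the optimal forecasts and their errors for full-rank operator fractional Brownian motion whose Hurst eigenvalues have real parts in $(0,1)$. On a half-line the solution requires only the simultaneous diagonalization (2.3). On a bounded interval it is given by the hypergeometric systems (3.3) and (3.16). Their parameters $(V,\Omega)$ are in one-to-one correspondence with the spectral matrices $(G_+,G_-)$. We inverted this correspondence in closed form for real bivariate processes with two distinct Hurst indices. In the general case we proved existence and uniqueness, without a closed form.

Under condition (4.1), these processes determine the long-horizon errors of noisy sequences with periodically stationary seasonal increments. The record may be infinite or proportional to the horizon. For real sequences with diagonal memory, a dominant zero frequency and an infinite past, the results decide when a cointegrated companion keeps its forecasting value at long horizons. Singular matrices $G_\pm$ and memory orders on the boundary $|\operatorname{Re}d|=1/2$ are not covered.
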